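# Sparse Deep Learning for Long-Lag Time Series: Hidden Links and the Spike Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Bayesian recurrent neural network (RNN) that reads one observation at a time must carry the past through its hidden links. We ask how many of these links the posterior keeps when the data follow an autoregression of large order $l$. Under the mixture Gaussian prior, the answer is governed by the standard deviation $\sigma_0$ of the spike, that is, by the weights regarded as pruned. For threshold autoregressions and wide saturated-linear RNNs, we show that the posterior keeps

$$\Theta\big(l/\log(1/\sigma_0)\big)$$

hidden links, as long as this number exceeds $\log n$. The cumulative forecasting regret is of the same order multiplied by the prior penalty per link. With a polynomially small mixture proportion, a polynomially narrow spike therefore gives regret of order $l$, whereas a spike of width $e^{-l}$ gives regret $O(\log^2 n)$. The upper bound stores many observations in a few neurons without tuning the retained weights exponentially finely. The lower bound shows that the pruned weights limit memory as fresh noise would, although they never change over time. We also give lower bounds for narrow networks and for other activation functions.

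## 1 Introduction

Recurrent networks are widely used in forecasting because the user need not decide in advance how much of the past matters. Sparse deep learning offers a further benefit: the connections that survive training can be inspected, in the hope that they reveal the structure of the process.

Zhang, Sun and Liang [1] developed a Bayesian theory for this approach. They give each weight of an RNN a mixture prior with a narrow Gaussian spike and a wide Gaussian slab, and they prove posterior consistency for dependent data. Two features of their work motivate this paper.

The first is empirical. In their order selection experiments, no hidden link survives when the input window covers the autoregressive order. With a window of size one, about 357 hidden links survive for a process of order 7, and no order estimate is reported. It is unclear what this count measures.

The second is theoretical. Their consistency theorem requires the spike to be exponentially narrow in the length of the unrolled sequence, which exceeds the order. This condition comes from a worst-case Lipschitz bound, and one might expect it to be removable.

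We show that these two features are connected. The number of hidden links is of the order of $l/\log(1/\sigma_0)$, so each link carries about $\log(1/\sigma_0)$ bits of the past. In particular, an exponentially narrow spike is necessary if a long lag is to be learned at polylogarithmic cost. It is also sufficient: the retained weights need only polynomial accuracy.

## 2 Related Works

**Sparse deep learning.** The mixture Gaussian prior was analyzed for independent data in [2] and for time series in [1]. Frequentist risk bounds for RNNs appear in [3, 4]. These works give sufficient conditions for learning. We know of no earlier result that determines how the posterior size or the regret of an RNN depends on the spike variance. Our passage from prior mass to regret is standard [5].

**Memory of recurrent networks.** The linear memory capacity of a network is at most its number of neurons [6]. With exact weights, however, a fixed saturated-linear network can hold an unbounded stack [7], and we borrow that encoding. In that construction, $l$ stored bits require weights accurate to $e^{-\Theta(l)}$. This costs order $l$ in log prior mass, and a plain delay line costs at least as much. Exact tuning is known to be necessary for counting with one ReLU cell [8]. Our upper bound gets below order $l$ by sending different signals through the same connections at different times. This way of cancelling mismatch is familiar from ratio-independent analog-to-digital conversion [9].

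Noise that is redrawn at each step reduces bounded analog systems to finite automata [10]; see [11] for other notions of robustness. That argument does not apply to a prior, whose weights are drawn once. Our lower bound instead uses Gaussian conditioning [12], together with a Hermite-expansion bound for random features of the kind used in [13].

## 3 Hidden Links of Sparse RNNs: Theory

Let $D_n=(y_1,\dots,y_n)$ be a time series with law $P^*$. The order and the hyperparameters may depend on $n$. The constants $c,C>0$ depend only on the function $f$ and the exponent $\alpha$ below, and may change between occurrences. The constant $C_0$ is chosen sufficiently large in terms of them. All bounds are for sufficiently large $n$.

**Assumption 3.1.** With $y_t=0$ for $t\le0$,

$$y_t=f(y_{t-l})+\eta_t,\qquad \eta_t\overset{i.i.d.}{\sim}N(0,1),$$

where $C_0\log n\le l\le n/2$. The function $f(y)=\sum_i \omega_i1\{\epsilon_iy>\theta_i\}$ is a fixed nonconstant finite sum, with $\epsilon_i=\pm1$ and $\theta_i>0$.

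An example is $y_t=1\{y_{t-l}>1\}+\eta_t$. The only difficulty in forecasting this series is remembering it.

We fit an Elman network of width $N$ and window size one, run along the whole series:

$$h_t=b+wy_{t-1}+Vz_{t-1},\qquad z_t=\psi(h_t),\qquad \mu_t=b_{\rm out}+w_{\rm out}^\top z_t,\qquad z_0=0. \tag{1}$$

The model is $y_t\mid y_{<t}\sim N(\mu_t,1)$. Unless stated otherwise, $\psi(x)=\min\{\max\{x,0\},1\}$, which is bounded and 1-Lipschitz as required in [1]. Let $\beta\in\mathbb R^K$ collect the weights and biases. The prior $\pi$ is

$$\gamma_j\sim{\rm Bernoulli}(\lambda),\qquad \beta_j\mid\gamma_j\sim N(0,\sigma_{\gamma_j}^2), \tag{2}$$

independently over $j$. We write $|\gamma|$ for the number of slab weights. The *hidden links* are the slab entries of $V$, and $|\gamma|_V$ denotes their number. Put

$$\Lambda=\log(1/\lambda),\qquad S=\log(1/\sigma_0),\qquad r_n=l/S+\log n.$$

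**Assumption 3.2.** For a fixed $\alpha$, we have $N\le n^\alpha$, $1\le\sigma_1\le n^\alpha$, $0<\lambda\le(nK)^{-2}$ and $0<\sigma_0\le n^{-C_0}$.

Let $Q$ be the joint law of $(\gamma,\beta,D_n)$ under (1) and (2), and let $Q_n$ be its marginal for $D_n$. The *regret* of the Bayesian forecaster is

$$R_n={\rm KL}(P^*\|Q_n)=\sum_{t=1}^nE^*\,{\rm KL}\big(P^*(y_t\in\cdot\mid y_{<t})\,\big\|\,Q(y_t\in\cdot\mid y_{<t})\big).$$

### 3.1 Upper Bounds

**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold and $N\ge Cr_n$. Then

$$R_n\le C\Lambda r_n,\qquad \pi(|\gamma|>Cr_n\mid D_n)\to0\quad\text{in }P^*\text{-probability}.$$

The proof, in Appendices A and B, builds a unit with a bounded number of links that delays a stream of bits by order $S$ steps. The unit tolerates fixed errors of size $n^{-3}$ in its own weights, even when $S$ is much larger than $\log n$.

### 3.2 Lower Bounds

The next theorem covers every way in which a network might encode the past.

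**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 hold and $C_0\Lambda\le S\le l/\log n$. Suppose also that either

- (a) $N\ge l^{50}$; or
- (b) the network receives, besides $y_{t-1}$, an irrelevant impulse regressor $1\{t=l+1\}$, whose weights also have the prior (2).

Then $R_n\ge c\Lambda l/S$. If $N\ge Cr_n$, which is automatic under (a), then also

$$\pi(|\gamma|_V<cl/S\mid D_n)\to0\quad\text{in }P^*\text{-probability}.$$

Under (b), the regret bound holds for every 1-Lipschitz activation with $|\psi|\le1$, including tanh.

Theorem 3.3 and its proof are unchanged by the impulse regressor. Combining the two theorems gives the main result.

**Corollary 3.5.** For the saturated-linear network, under the conditions of Theorem 3.4 and $N\ge Cr_n$,

$$\pi\left(\frac{c\,l}{\log(1/\sigma_0)}\le|\gamma|_V\le\frac{C\,l}{\log(1/\sigma_0)}\ \Big|\ D_n\right)\overset{p}{\to}1,\qquad R_n\asymp l\,\frac{\log(1/\lambda)}{\log(1/\sigma_0)}.$$

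**Remark 3.6.** Let $l$ be a power of $n$ and $\Lambda\asymp\log n$. On the same data, a wide network behaves as follows.

| Spike width $\sigma_0$ | Hidden links | Regret |
|---|---|---|
| $n^{-a}$, $a$ a large constant | $\Theta(l/\log n)$ | $\Theta(l)$ |
| $\exp(-l^{a})$, $0<a<1$ | $\Theta(l^{1-a})$ | $\Theta(l^{1-a}\log n)$ |
| at most $e^{-l}$ | $O(\log n)$ | $O(\log^2n)$ |

The spike prescribed in the consistency theorem of [1] falls in the last row. That theorem treats the unrolled length as fixed, and our results do not contradict it.

The need for an exponentially narrow spike persists in narrow networks with no additional regressor. In that case the innovations of the series supply the noise.

**Theorem 3.7.** Under Assumptions 3.1 and 3.2, the network (1) satisfies

$$R_n\ge c\,l/N^2-S-CN^2.$$

Thus, at polylogarithmic width, polylogarithmic regret requires $l\le S\cdot{\rm polylog}(n)$.

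## 4 Discussion

The spike in (2) is usually viewed as a convenient substitute for a point mass at zero. For recurrent networks, its width determines how much memory a retained link can provide. A count of hidden links should therefore not be read as an estimate of the autoregressive order without reference to $\sigma_0$.

Our results concern the exact posterior in real arithmetic, with known innovation variance. They do not predict the counts produced by prior annealing in floating point. The exponent 50 has not been optimized. Without the impulse regressor, we have not determined the sharp rate for $N<l^{50}$. The upper bound uses the flat and linear pieces of the activation, and we do not know whether tanh networks attain it.

# Appendix

## A Mathematical Facts on Perturbed Sparse RNNs

Fix a nominal network and put $\nu=e^{-S/2}$, so that $\nu\le n^{-3}$. In a *perturbed run*, two changes are made:

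- Each nonzero weight is changed by at most $n^{-3}$, once and for all.
- At each step, an arbitrary number of absolute value at most $\nu$ is added to each preactivation.

All nominal weights and fan-ins below are bounded by constants.

A neuron whose nominal preactivation is at most $-1$ or at least $2$ outputs exactly 0 or 1 in a perturbed run. We call such a neuron *Boolean*. For example, $\psi(3z-1)$ copies a bit with a delay of one step.

A fixed finite automaton reading Boolean neurons can be implemented with $O(1)$ links [14]. Use one neuron for each pair of a state and an input pattern. Give it the preactivation $2-4J$, where $J$ counts the mismatched input bits and the active incompatible predecessors. For a noninitial state, add $1-z^{\rm on}_{t-1}$ to $J$, where $z^{\rm on}_0=0$ and $z^{\rm on}_t=\psi(2)$ afterwards. The count $J$ is affine in $z_{t-1}$, as required.

A *round* consists of 32 steps.

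**Lemma A.1.** Let $j\le S/5$. A network with $O(1)$ links, driven by a finite automaton, implements a binary stack of height at most $j$ for $n$ steps in every perturbed run. It performs one push or pop per round. A popped bit appears in a Boolean neuron at step 3 of the round, and that neuron is zero at other times. A bit presented at step 3 can be pushed in the same round.

*Proof.* **The connections.** Take a neuron $s$, called the hub, followed by a chain of six neurons with nominal weights 1. A *tap* of delay $k\in\{2,\dots,8\}$ is a neuron that copies position $k-2$ of this chain and feeds the hub. Position 0 is the hub itself. The automaton closes a tap by supplying an inhibition of 2. When the tap is open, the automaton supplies exactly zero.

As long as the hub values are at most $1/2$, an open tap contributes $g\,s_{t-k}+O(\nu)$ to the hub, and a closed tap contributes zero. Its gain $g$ is a product of actual weights. It is within $O(n^{-3})$ of its nominal value and is *exactly the same at every use*. We use eight taps, whose letters are local to this proof:

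| Gain | $u$ | $d$ | $a$ | $b$ | $h$ | $-m$ | $p$ | $e$ |
|---|---|---|---|---|---|---|---|---|
| Nominal value | 2 | 1/2 | 1 | 1 | 1 | $-1$ | 10 | 1 |
| Delay | 4 | 4 | 3 | 4 | 8 | 4 | 2 | 2 |

**One cycle.** A cycle lasts 16 steps. Counting time from its start, write $(s_1,s_2,s_4)=(x,\tilde x,\rho)$. The automaton selects $g,g'\in\{u,d\}$ and $\delta\in\{-1,0,1\}$, and opens the taps so as to compute

$$
\begin{aligned}
&s_5=gs_1,\qquad s_6=gs_2,\qquad s_8=us_4,\\
&s_9=g's_5,\qquad s_{10}=g's_6,\qquad s_{12}=ds_8,\\
&s_{13}=as_{10},\quad s_{14}=bs_{10},\quad s_{15}=as_{12},\quad s_{16}=bs_{12},\\
&s_{17}=hs_9-ms_{13}+(p+e1\{\delta=1\})s_{15},\\
&s_{18}=hs_{10}-ms_{14}+(p+e1\{\delta=-1\})s_{16},\\
&s_{20}=hs_{12}.
\end{aligned}
$$

All taps are closed at the remaining steps. The next cycle starts from $(x',\tilde x',\rho')=(s_{17},s_{18},s_{20})$. Define the stored value, using the actual gains, by

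$$v=\frac he\cdot\frac{x/a-\tilde x/b}{\rho}.$$

Ignore clipping and the $O(\nu)$ terms for the moment. The terms involving $m$ and $p$ cancel in $s_{17}/a-s_{18}/b$, which equals $hgg'(x/a-\tilde x/b)+\delta e\,ud\rho$. Since $\rho'=hud\rho$, we obtain the exact identity

$$v'=\frac{gg'}{ud}\,v+\delta. \tag{3}$$

With $q=u/d=4+o(1)$, the available multipliers are exactly $q$, $1$ and $1/q$.

**Absence of clipping.** Initialize by a single pulse from the automaton, so that $\rho=1/200+o(1)$ and $x,\tilde x=O(\nu)$. Suppose that a cycle starts with $\rho=1/200+o(1)$, $0\le\tilde x\le12\rho$ and $0\le x\le14\rho$, and that (3) gives $|v'|\le2$. Since $h-mb=O(n^{-3})$,

$$\tilde x'/\rho'\in[10-o(1),11+o(1)],\qquad x'/\rho'=\tilde x'/\rho'+v'+o(1). \tag{4}$$

All the displayed hub values then lie in $[0,60\rho]\subset[0,1/3]$, so there is no clipping. A cycle has bounded length and $\psi$ is Lipschitz. The additive perturbations therefore change $x',\tilde x',\rho'$ and $v'$ by $O(\nu)$, and the assumed ranges are preserved. Moreover, $hud=1+O(n^{-3})$, so $\rho=1/200+o(1)$ throughout the run.

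**Stack operations.** Encode digits $\delta_1,\delta_2,\ldots\in\{\pm1\}$, listed from the top, by $\sum_i\delta_iq^{-i}$. For a nonempty stack, this number has sign $\delta_1$ and absolute value in $[1/6-o(1),1/3+o(1)]$. A push uses two cycles to map $v$ to $(v+\delta)/q$. A pop reads $\delta={\rm sign}(v)$ and uses two cycles to map $v$ to $qv-\delta$. The ideal intermediate values are at most $3/2$ in absolute value.

The height stays between 0 and $j$, so the product of the multipliers over any interval of cycles is at most $q^j$. The accumulated error in $v$ is therefore

$$O(n5^j\nu)=O(ne^{-S/6})=o(1).$$

By induction, the condition $|v'|\le2$ always holds.

For reading, use a neuron with bias $-1$, weight $6000$ from the first chain neuron and weight $-6000$ from the hub. By (4), its preactivation at step 3 is $30v-1+o(1)$, so it returns the top bit exactly. Except at step 3 of a pop, the automaton inhibits it with weight $6000$. Finally, the digit of a push is first used at step 17, which leaves enough time to set the taps. ∎

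**Lemma A.2.** There is a nominal network with at most $Cr_n$ neurons and nonzero weights that has the following property. Suppose $|\epsilon_iy_t-\theta_i|\ge n^{-2}$ for all $i$ and $t\le n$. Then, in every perturbed run and for each $i$, a designated neuron equals $1\{\epsilon_iy_{t-l}>\theta_i\}$ at all times $t\le n$.

*Proof.* Treat each $i$ separately. The perturbed neuron $\psi(\epsilon_iy-\theta_i)$ is either zero or at least $n^{-2}/2$, according to the desired bit. Follow it by $\lceil\log_2(4n^2)\rceil$ neurons $\psi(2z)$. The result is $O(n^2\nu)$ or 1. One further neuron $\psi(4z-2)$ makes the bit exact. It remains to delay this stream.

Let $j$ be the largest power of two not exceeding $\min\{S/5,n\}$. A fixed automaton emits one pulse per round. Attach $\log_2j$ stages, each of which forwards the first, third, fifth, … pulse it receives, one round later. Stage $k$ then marks blocks of $2^k$ rounds. This clock uses $O(\log n)$ links, and all its stages start within $O(\log n)$ steps.

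A *reverser* consists of two stacks and an automaton that reads one stage of the clock. During a block, it pushes the incoming bits onto one stack and pops the other. The stacks exchange roles after each block. Until its first block ends, it outputs zeros and pops nothing. Two reversers in series, using stage $k$, delay a stream of one bit per round by exactly $2^{k+1}$ rounds, provided the stream is zero before they start.

By binary expansion, any even delay of $L$ rounds can thus be obtained with $O(L/j+\log n)$ links. To handle one bit per step, use 32 copies. Copy $k\in\{0,\dots,31\}$ has its input delayed by $k$ steps and its output by $32-k$ steps. The disjunction of the outputs is the entire stream, delayed by $32L$ plus a constant.

Finally, insert $O(\log n)$ copying neurons before these units. Choose their number and $L$ so that the stream is zero until all reversers have started and the total lag is exactly $l$. This is possible because $l\ge C_0\log n$. The total size is $O(l/j+\log n)=O(r_n)$. ∎

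## B Proof of Theorem 3.3

Attach the output weights $\omega_i$ to the network of Lemma A.2. Call the result $\beta^\circ$, and let $\gamma^\circ$ be its support. Let $B$ be the event that

- $\gamma=\gamma^\circ$;
- $|\beta_j-\beta_j^\circ|\le n^{-3}$ on $\gamma^\circ$; and
- $|\beta_j|\le n\sigma_0$ elsewhere.

The nominal weights are bounded and $\Lambda\ge\log n$, so

$$\pi(B)\ge\tfrac12(c\lambda n^{-3-\alpha})^{|\gamma^\circ|}\ge e^{-C\Lambda r_n}.$$

With $P^*$-probability $1-O(1/n)$, the data satisfy the hypothesis of Lemma A.2 and $\max_t|y_t|\le n$. The spike weights then contribute at most $n\sigma_0(N+n+2)\le\nu$ to each preactivation and to the output. Hence $|\mu_t-f(y_{t-l})|=O(n^{-3})$ for all $t$, uniformly on $B$. For arbitrary data, this difference is $O(1)$. It follows that

$$\sup_B\ \sum_tE^*\big(\mu_t-f(y_{t-l})\big)^2=O(1).$$

Writing $L_\beta$ for the likelihood ratio with respect to $P^*$, we get $\sup_BE^*|\log L_\beta|=O(1)$. By Jensen's inequality,

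$$\log\int L_\beta\,d\pi\ge\log\pi(B)+\int\log L_\beta\,d\pi(\cdot\mid B).$$

Taking expectations proves the regret bound. Markov's inequality gives

$$P^*\Big(\int L_\beta\,d\pi\ge e^{-C\Lambda r_n}\Big)\to1.$$

Consequently, for any parameter set $A$ and any data event $\mathcal E$ with $P^*(\mathcal E)\to1$, Fubini's theorem yields

$$E^*\pi(A\mid D_n)\le e^{C\Lambda r_n}Q(A\cap\mathcal E)+o(1). \tag{5}$$

A union bound also gives

$$\pi(|\gamma|\ge k)\le(K\lambda)^k\le e^{-k\Lambda/2}. \tag{6}$$

Apply (5) and (6) with $k$ a sufficiently large multiple of $r_n$. ∎

## C Proofs on the Sharp Lower Bound

### C.1 A test against forecasters that forget

Put $l'=\lfloor l/2\rfloor$, $I_1=\{1,\dots,l'\}$ and $I_2=l+I_1$. Call a law of $(y_{I_1},y_{I_2})$ *split* if $y_t=m_t+\eta_t$, where the $\eta_t$ are independent standard normals and $m_t$ depends only on earlier observations in the same block. The two blocks are then independent.

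**Lemma C.1.** There is a closed event $\mathcal E_0$, depending only on these blocks, such that $P^*(\mathcal E_0)\to1$ and every mixture of split laws gives $\mathcal E_0$ probability at most $2e^{-cl}$.

*Proof.* Write $f_t=f(y_{t-l})$, which vanishes on $I_1$. Since $f$ takes two different values on intervals, there is $\kappa\in(0,1]$ such that

$$P(|f(m+\eta)-m'|\ge\kappa)\ge\kappa\qquad\text{for all }|m|\le1,\ m'\in\mathbb R.$$

Set $\delta=\kappa^3/8$ and

$$\mathcal E_0=\Big\{\sum_{t\in I_1\cup I_2}(y_t-f_t)^2\le(2+\delta)l'\Big\}.$$

The law of large numbers gives $P^*(\mathcal E_0)\to1$.

Fix a split law, put $\Delta_t=m_t-f_t$, and condition on the second block. For $t\in I_1$, the event $\Delta_t^2+\Delta_{t+l}^2\ge\kappa^2$ is determined by $y_{\le t}$. Given $y_{<t}$, it has probability at least $\kappa$: either $|m_t|>1$, or the choice of $\kappa$ applies. Chernoff's bound gives

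$$P\Big(\sum\Delta_t^2<4\delta l'\Big)\le e^{-\kappa l'/8}.$$

Without this conditioning, $\Delta_t$ is predictable. Successive Gaussian integration gives, for $s>0$,

$$E\exp\Big\{-s\sum(y_t-f_t)^2+\frac{s}{1+2s}\sum\Delta_t^2\Big\}=(1+2s)^{-l'}.$$

Take $s=\delta/4$. By Markov's inequality and $\log(1+2s)\ge2s-2s^2$,

$$P\Big(\mathcal E_0,\ \sum\Delta_t^2\ge4\delta l'\Big)\le e^{(2s^2-\delta s)l'}=e^{-\delta^2l'/8}.$$

Adding the two bounds and averaging over the mixture completes the proof. ∎

Let $\mathcal E$ be the part of $\mathcal E_0$ on which $y_0,\dots,y_{2l}$ have absolute values at most $\sqrt l$ and pairwise distances at least $l^{-3}$. Gaussian tails and bounded conditional densities give $P^*(\mathcal E)\to1$.

### C.2 The features formed by pruned neurons

**Lemma C.2.** Let $g_1,\dots,g_{N'}$ be independent $N(0,I_D)$ vectors, with $D\le3l$ and $N'\ge l^{50}/2$. With probability at least $1-e^{-l}$, the following holds simultaneously for all collections of at most $2l$ vectors $\phi_t\in\mathbb R^D$. If their first coordinates equal 1, their second coordinates are $l^{-3}$-separated, and $\|\phi_t\|^2\le4l$, then the matrix $\big((g_i^\top\phi_t)_+\big)_{i,t}$ has smallest singular value at least 2.

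*Proof.* Since $\|\phi_t\|\ge1$, it suffices to prove the conclusion for the normalized vectors. Let $\Gamma$ be their Gram matrix. The $2\times2$ minor in the first two coordinates shows that $1-\Gamma_{st}^2\ge l^{-8}/16$ for $s\ne t$. For $j=2l^9$, the entrywise power $\Gamma^{\circ j}$ thus has off-diagonal entries at most $e^{-l/16}$, and so $\Gamma^{\circ j}\succeq I/2$.

The population Gram matrix of the features is $\sum_k a_k^2\Gamma^{\circ k}$, where the $a_k$ are the normalized Hermite coefficients of $x_+$. Every term is positive semidefinite. For even $k\ge2$,

$$a_k^2=\frac{((k-3)!!)^2}{2\pi k!}\asymp k^{-5/2}.$$

The smallest eigenvalue is therefore at least $cl^{-45/2}$.

Apply Bernstein's inequality to the subexponential variables $(g_i^\top\phi)_+(g_i^\top\phi')_+$, for all pairs in an $l^{-24}/100$-net of the unit sphere. There are $e^{O(l\log l)}$ pairs. Each empirical mean is within $l^{-24}/2$ of its expectation, except with probability $2e^{-cl^2}$. Also, the matrix with rows $g_i$ has norm at most $3\sqrt{N'}$, except with probability $e^{-N'/2}$.

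On these events, the deviation is at most $l^{-24}$ for all pairs of unit vectors. The unnormalized empirical Gram matrix then has smallest eigenvalue at least $N'(cl^{-45/2}-2l^{-23})\ge4$. ∎

### C.3 Restarting the network

**Lemma C.3.** Under either (a) or (b) of Theorem 3.4, for every $k\ge0$,

$$Q\big(\mathcal E,\ |\gamma|\le l,\ |\gamma|_V\le k\big)\le e^{C(k+1)S-cl}+2e^{-l}.$$

*Proof.* We compare the network with $e^{C(k+1)S}$ processes, each of which is restarted from fixed data at time $l+1$.

Condition on a structure $\gamma$ with $|\gamma|\le l$ and $|\gamma|_V\le k$. Let $J$ be the set of neurons incident to a hidden link, so $|J|\le2k$. Except with probability $e^{-l}$, every weight is at most $n$ times its standard deviation in absolute value. We call such weights *moderate*.

**Case (a).** Let $O$ be the set of neurons incident to no slab entry of $b$, $w$ or $V$. Then $|O^c|\le2l$. The matrix $G=V_{\cdot,O}/\sigma_0$ has independent standard normal entries. With $\zeta_t=z_{t,O}/\sigma_0$, equation (1) becomes

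$$h_t=a_t+\sigma_0^2G\zeta_{t-1},\qquad a_t=b+wy_{t-1}+V_{\cdot,O^c}z_{t-1,O^c}. \tag{7}$$

Condition on all weights other than $G$. We may assume that they are moderate. At a further cost of $e^{-l}$, we may assume that the vectors $g_i=(b_i,w_i,V_{i,O^c})/\sigma_0$, $i\in O$, satisfy the conclusion of Lemma C.2.

*Step 1: the density of a path.* A path is a value of $(h_2,\dots,h_{2l},y_1,\dots,y_{2l})$; note that $h_1=b$ is fixed. A path determines the matrices

$$Z=[\zeta_1,\dots,\zeta_{2l-1}],\qquad \Xi=\sigma_0^{-2}[h_2-a_2,\dots,h_{2l}-a_{2l}],\qquad \Sigma=Z^\top Z.$$

On the set where $Z$ has full column rank, the law of the path has Lebesgue density

$$p=(2\pi\sigma_0^4)^{-N(2l-1)/2}(\det\Sigma)^{-N/2}\exp\big\{-\tfrac12{\rm tr}(\Xi\Sigma^{-1}\Xi^\top)\big\}\prod_{t=1}^{2l}\varphi(y_t-\mu_t), \tag{8}$$

where $\varphi$ is the standard normal density.

To see this, note that $\zeta_t$ is determined before $G\zeta_t$ is revealed. By induction, conditionally on the history, the restriction of $G$ to the orthogonal complement of $\zeta_1,\dots,\zeta_{t-1}$ is still standard Gaussian. So $G\zeta_t$ has the same conditional density as it would if the vectors $\zeta_1,\dots,\zeta_t$ had been fixed in advance. The product of these conditional densities is the joint Gaussian density for a fixed $Z$. The observations contribute the last factor.

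Let $\Omega$ be the compact set of paths that satisfy $\mathcal E$ and solve (7) for some moderate $G$. On $\Omega$ we have $\|Z\|,\|\Xi\|\le n^C$. The neurons in $O$ have preactivations at most $n^C\sigma_0<1$, so

$$\big|\zeta_{t,i}-(g_i^\top\phi_t)_+\big|\le n^C\sigma_0,\qquad \phi_t=(1,y_{t-1},z_{t-1,O^c}).$$

The vectors $\phi_t$ satisfy the hypotheses of Lemma C.2 on $\mathcal E$. Hence $\Sigma\succeq I$ on $\Omega$.

*Step 2: labels.* Label each path in $\Omega$ by rounding

$$y_{l-2},\quad y_{l-1},\quad y_l,\quad z_{l-1,J},\quad z_{l,J}$$

to a grid of mesh $\sigma_0^3$. There are at most $(n/\sigma_0^3)^{4k+3}\le e^{C(k+1)S}$ labels.

Consider two paths with the same label, possibly arising from different matrices $G$, and let $d_t=\|z_t-z_t'\|_\infty$. A neuron $i\notin J$ has only spike weights in its row of $V$. Thus (7) gives

$$|h_{t,i}-h'_{t,i}|\le n^C\big(|y_{t-1}-y'_{t-1}|+\sigma_0d_{t-1}+\sigma_0^2\big).$$

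Starting from $d_{l-2}\le2$, and using the label for the coordinates in $J$, we obtain $d_{l-1}\le n^C\sigma_0$ and then $d_l\le n^C\sigma_0^2$. The columns of $V$ outside $J$ also contain only spike weights. Therefore

$$\|\zeta_l-\zeta_l'\|\le n^C\sigma_0,\qquad \|a_{l+1}-a'_{l+1}\|\le n^C\sigma_0^3. \tag{9}$$

*Step 3: comparison.* For each label that occurs, choose a representative path and let $(a^\circ,\zeta^\circ)$ be its value of $(a_{l+1},\zeta_l)$. This choice does not depend on the realized $G$. Define a restarted process by replacing the single update at time $l+1$ with

$$h_{l+1}=a^\circ+\sigma_0^2G\zeta^\circ.$$

Given $G$, its two test blocks have a split law. By Lemma C.1, it gives $\mathcal E_0$ probability at most $2e^{-cl}$.

By the argument of Step 1, its path density $p^\circ$ is given by (8) with one column of $Z$ and one column of $\Xi$ replaced. On paths with this label, (9) shows that both matrices change by at most $n^C\sigma_0$. Since $\Sigma\succeq I$ and all dimensions and norms are at most $n^C$, the new $Z$ has full rank and

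$$|\log p-\log p^\circ|\le n^C\sigma_0\le1.$$

The paths in $\Omega$ with this label thus have probability at most $2e^{1-cl}$. Summing over labels proves the lemma in case (a).

**Case (b).** Condition on all weights except the column $\xi$ attached to the impulse, and assume they are moderate. This column acts only once, through

$$h_{l+1}=a+\xi,\qquad a=b+wy_l+Vz_l.$$

Use the labels of Step 2. That step now needs only that $\psi$ is bounded and Lipschitz. It gives $\|a-a^\circ\|\le n^C\sigma_0^3$, where $a^\circ$ belongs to a representative of the label.

The coordinates of $\xi$ are independent Gaussians with standard deviations at least $\sigma_0$. When $\xi$ is moderate, replacing $a$ by $a^\circ$ changes the conditional log density of $h_{l+1}$ by at most $n^C\sigma_0^2\le1$. The process restarted with $h_{l+1}=a^\circ+\xi$ is split given $\xi$. Apply Lemma C.1 and sum over labels. ∎

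### C.4 Proof of Theorem 3.4

Take $k=\lceil c_1l/S\rceil$ with $c_1$ small. Since $l/S\ge\log n$, Lemma C.3 gives

$$Q\big(\mathcal E,\ |\gamma|\le l,\ |\gamma|_V\le k\big)\le e^{-cl}. \tag{10}$$

Combining this with (6) and $\Lambda\le S$,

$$Q(\mathcal E)\le e^{-cl}+e^{-k\Lambda/2}\le2e^{-c\Lambda l/S}.$$

The data processing inequality gives

$$R_n\ge P^*(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2, \tag{11}$$

which proves the regret bound.

For the posterior bound, observe that $\Lambda r_n\le2\Lambda l/S\le2l/C_0$. For large $C_0$, (5) and (10) show that the posterior probability of $\{|\gamma|\le l,\ |\gamma|_V\le k\}$ tends to zero. The posterior probability of $\{|\gamma|>l\}$ tends to zero by Theorem 3.3. ∎

## D Proof of Theorem 3.7

We may assume $l'+2N+1\le l$, since otherwise the asserted bound is negative. Let $A_t=\{i:0<h_{t,i}<1\}$ and $k_t=|A_t|$. Choose $s$ to minimize $k_t-t$ over $l'+1\le t\le l'+2N+1$. Then $s\ge l'+N+1$ and

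$$k_{s-i}\ge k_s-i\qquad(0\le i<k_s). \tag{12}$$

A *pattern* consists of a time $s\in[l'+N+1,l'+2N+1]$ and a choice of one of the three pieces of $\psi$ for every neuron at times $s-N+1,\dots,s$, subject to (12). Every trajectory realizes at least one pattern. There are at most $(N+1)3^{N^2}$ patterns.

**A nonzero determinant.** Fix a pattern and put $k=k_s$. On this pattern, $z_{s,A_s}$ is an affine function of $(y_{s-1},\dots,y_{s-k})$, given the earlier observations. Write $U=[w\mid V]$, with columns indexed from 0. The matrix of this affine function is $T_s^{(k)}$, where

$$T_t^{(j)}=U_{A_t,\{0\}\cup A_{t-1}}\begin{pmatrix}1&0\\0&T_{t-1}^{(j-1)}\end{pmatrix},\qquad T_t^{(1)}=w_{A_t}.$$

Its determinant $F(\beta)$ is a polynomial with integer coefficients and degree at most $N^2$. For $k=0$, set $F=1$.

Evaluate at the Cauchy matrix $U_{ij}=1/(i+j)$, all of whose minors are positive. By (12), the Cauchy–Binet formula and induction on $j$, every $j\times j$ minor of $T_{s-k+j}^{(j)}$ is positive. Hence $F$ is not the zero polynomial.

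A monic polynomial of degree $d$ has absolute value at least $\varepsilon^d$ outside a real set of length $2d\varepsilon$. Each weight has prior density at most $1/(2\sigma_0)$. Applying these facts successively to the leading coefficients of $F$ gives, for $0<\varepsilon\le1$,

$$\pi\big(|F|<\varepsilon^{N^2}\big)\le N^2\varepsilon/\sigma_0. \tag{13}$$

**Comparison with split laws.** Fix $\beta$ with $F(\beta)\ne0$. Under the model, $(y_{s-k},\dots,y_{s-1})$ has conditional density at most 1 given its past, and $s-k>l'$. Given $y_{I_1}$, the law of $z_s$ restricted to the pattern is therefore at most $|F|^{-1}$ times the uniform law on the corresponding face of $[0,1]^N$.

The observations from time $s$ onwards depend on the past only through $z_s$. Restarting from this uniform law gives a mixture of split laws for the two test blocks. By Lemma C.1, the probability that both $\mathcal E_0$ and the pattern occur is at most $2e^{-cl}/|F|$.

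Take $\varepsilon=e^{-cl/(2N^2)}$ in (13), integrate over the prior, and sum over patterns. This gives

$$Q(\mathcal E_0)\le(N+1)3^{N^2}\big(2e^{-cl/2}+N^2e^{S-cl/(2N^2)}\big).$$

Inequality (11), applied to $\mathcal E_0$, completes the proof. ∎
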